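# Composite Likelihood Estimation for Deep Boltzmann Machines at Any Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite likelihoods are tractable for restricted Boltzmann machines because the hidden units can be summed out one at a time. This fails once hidden units interact. We introduce a composite likelihood that remains tractable in that case. Under a combinatorial condition on the graph, we prove that blocks of constant size determine all weights, with no assumption on temperature or mixing. A class of deep Boltzmann machines can therefore be learned in polynomial time with the order of accuracy of maximum likelihood. For hidden Markov random fields on a lattice, we obtain root-$N$ consistent, asymptotically normal estimates from a single image in every ergodic phase.

## 1 Introduction

Maximum likelihood (ML) estimation of a graphical model requires a normalizing constant that can rarely be computed. The pseudo-likelihood [1] and composite likelihoods (CLs) [2] avoid it by conditioning small blocks of variables on the rest. Yasuda, Kataoka, Waizumi and Tanaka [3] constructed a sequence of CLs that decreases to the log-likelihood as the blocks grow. In experiments on restricted Boltzmann machines (RBMs), they found that small blocks already come close to ML. This raises the question of when blocks of bounded size achieve the accuracy of ML in a large model with hidden variables.

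Sparse models without hidden variables can be learned locally at any temperature [4, 5]; see [6] for guarantees in total variation. Results for RBMs [7, 8] use the fact that the visible units again form a Markov random field with explicit interactions. This is lost in deep Boltzmann machines [9] and hidden Markov random fields [10], where even the pseudo-likelihood is intractable. Some structural assumption is to be expected, since distinguishing two general models with hidden units is computationally hard [11].

Spectral and tensor methods handle hidden chains and trees [12, 13, 14]. On graphs with cycles, Chaganty and Liang [15] require three conditionally independent observed views of every hidden variable. Anandkumar and Valluvan [16], who also learn the graph, require decay of correlations. Goel, Kane and Klivans [17] learn Ising models through bit flips of known rates. For a single lattice sample, Frigessi and Piccioni [18] treat the noisy planar Ising model in zero field, and Comets and Gidas [19] prove that ML is consistent regardless of phase transitions.

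Section 2 defines a CL in which the law of the boundary of each block is a free nuisance parameter. For known graphs that we call *decodable*, with $n$ units and $M$ samples, we obtain polynomial-time estimators with these guarantees (Theorem 1):

- All parameters, including those between hidden units, are recovered within $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ samples.
- The expected Kullback–Leibler error of the fitted model is $O(n/M)$, which is the order attained by ML.

Section 3 shows that a class of sparse deep machines is decodable, as are all stacks of lattices. It also gives a converse on tree-like graphs and treats a single lattice sample (Theorem 2). To our knowledge, these are the first such guarantees for extensive hidden layers with cycles that need no correlation decay, no three independent views, and no knowledge of the noise.

Several ingredients have precedents. Maximizing over an unknown mixing law goes back to Kiefer and Wolfowitz [20]. Our readings generalize zero forcing [21], which Burgarth and Maruyama [22] used to identify quantum Hamiltonians, and they invert local noise as in [17]. The main step adapts the three-view argument of [12, 14] to views that are *not* conditionally independent. It is related in spirit to uniqueness theorems for tensor networks [23].

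## 2 Composite Likelihood Estimation with Hidden Variables

Let $G$ be a graph of maximum degree $D$ on $n$ units, divided into a visible set $\Omega$ and a hidden set $H$. Each unit takes values in $\{1,\dots,q\}$, and

$$
P_\theta(x)\propto\exp\Big(\sum_i\alpha_i(x_i)+\sum_{ij\in G}w_{ij}(x_i,x_j)\Big).
$$

Without loss of generality, every table sums to zero in each argument. For $q=2$ this is a Boltzmann machine. We write $\theta_i$ for $\alpha_i$ together with the tables on the edges at $i$. The data are $M$ independent copies of $x_\Omega$, with empirical distribution $Q$.

For a set of units $R$, let $\partial R$ be the set of units outside $R$ that have a neighbor in $R$. Let $K_R^\theta F$ be the conditional expectation of a function $F$ given all variables outside $R$. It involves only the parameters that touch $R$.

We call $F$ *$\theta$-centered on $R$* if $K_R^\theta F=0$. Such a function is also centered on every superset of $R$. It stays centered on $R$ when multiplied by a function that does not involve $x_R$. For functions, $\|\cdot\|$ is the supremum norm.

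For a block $c$, put $\bar c=c\cup\partial c$. Given any law $\nu$ of $x_{\partial c}$, define

$$
P_{\theta,\nu}(x_{\bar c})=\nu(x_{\partial c})\,P_\theta(x_c\mid x_{\partial c}),
$$

and let $p_{\theta,\nu}$ be its marginal on $\bar c\cap\Omega$. The *profile CL* of the block is

$$
\mathcal L_c(\theta)=\max_\nu\sum_xQ(x)\ln p_{\theta,\nu}(x_{\bar c\cap\Omega}). \tag{1}
$$

It involves only the units of $\bar c$.

**Proposition 1.** *(a) If $\partial c\subseteq\Omega$, then up to a constant $\mathcal L_c(\theta)$ equals the usual CL term $\sum_xQ(x)\ln P_\theta(x_{c\cap\Omega}\mid x_{\Omega\setminus c})$.*

*(b) If $Q$ is the true visible law, the true parameter maximizes $\mathcal L_c$, and the set of maximizers can only shrink when $c$ is enlarged.*

*Proof.* In case (a), $p_{\theta,\nu}$ is the product of $\nu$ and the stated conditional probability.

For (b), the true law on $\bar c\cap\Omega$ is $p_{\theta,\nu}$, where $\nu$ is the true law of $x_{\partial c}$. Hence $\theta'$ is a maximizer exactly when some $p_{\theta',\nu'}$ equals this law. A law of the form $P_{\theta',\nu'}$ on a larger block has a marginal of the same form on a smaller block. ∎

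When the boundary contains hidden units, $\nu$ may be able to imitate a change of $\theta$. We next give a condition that prevents this.

### 2.1 Systematic Choice of Blocks

A *link* is a triple $(R,j,i)$ with $j\in R$ and $i\in\partial R$, such that the subgraph induced on $R\cup\{i\}$ contains exactly one path from $j$ to $i$. Its *target* is $i$. Its *inputs* are $j$ and the units of $\partial R\setminus\{i\}$. The simplest example is $R=\{j\}$ for an edge $ij$.

A *reading* of $i$ from a *source* set $A$ is a sequence of links whose last target is $i$, such that each input lies in $A$ or is the target of an earlier link. We may assume that no target is repeated. The *body* of the reading is the union of its sets $R$.

**Definition.** The graph is *$(L,\rho)$-decodable* if the visible units can be given level $0$, and the hidden units levels in $\{1,\dots,L\}$, so that the following holds. Every hidden unit $i$ has three readings, with sources $A_0,A_1,A_2$ and bodies $R_0,R_1,R_2$, such that:

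- **(D1)** The sources consist of units of lower level than $i$. The sources, bodies and inputs lie within distance $\rho$ of $i$.
- **(D2)** $R_a\cap A_b=\emptyset$ whenever $a\ne b$.
- **(D3)** Reading $0$, the *anchor* of $i$, is a single link $(R_0,j,i)$ whose path is the edge $ij$. All units of $R_0\setminus\{j\}$ have higher level than $i$.

Deleting $i$ need not separate the three sources. They may remain strongly dependent given $x_i$.

Fix such readings. Let $\Theta(\gamma,\lambda)$ be the set of parameters satisfying three conditions:

1. All table entries lie in $[-\lambda,\lambda]$.
2. For every edge on the path of a link, the matrix $(e^{w_{ij}(s,y)})_{s,y}$ has smallest singular value at least $\gamma$.
3. For every anchor edge with target $i$, the number $w_{ij}(s,1)-w_{ij}(s,2)$ increases by at least $\gamma$ when $s$ increases by one.

The third condition fixes the names of the hidden states. After these are renamed, level by level, almost every parameter lies in some $\Theta(\gamma,\lambda)$. For $q=2$, the last two conditions only bound the relevant weights away from zero and fix signs.

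The bound $\lambda$ is arbitrary, so low temperatures are included. Write $\Theta=\Theta(\gamma,\lambda)$. Below, $C$ and the constants in $O(\cdot)$ depend only on $q,D,L,\rho,\gamma,\lambda$.

We choose one block for each unit $o$:

$$
c=c(o)=\text{the ball of radius }k=L\rho+1\text{ around }o.
$$

For a link $(R,j,i)$ and a configuration $z$ of $\partial R\setminus\{i\}$, define the $q\times q$ matrix

$$
V_z(s,y)=P_\theta(x_j=y\mid x_i=s,\ x_{\partial R\setminus\{i\}}=z).
$$

**Proposition 2.** *For $\theta\in\Theta$, each link $(R,j,i)$ of the fixed readings has a linear operator $T^\theta$ with the following properties.*

*(a) $F-T^\theta F$ is $\theta$-centered on $R$, and $\|T^\theta F\|\le C\|F\|$. The operator is smooth in $\theta$, with first and second derivatives bounded by $C$.*

*(b) $T^\theta F$ does not involve $x_i$. Each of its variables is a variable of $F$ or an input of the link.*

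*(c) If $F$ involves no unit of $R\setminus\{j\}$, then $T^\theta F$ depends on $\theta$ only through the matrices $V_z$, with Lipschitz constant $C\|F\|$. If $F$ does not involve $x_i$ either, then $T^\theta F=F$.*

*Proof.* Every edge of the unique path is a bridge of the subgraph on $R\cup\{i\}$. Summing out the units off the path therefore expresses $V_z$ as a product of the edge matrices along the path and positive diagonal matrices. The diagonal entries lie between $1/C$ and $C$, so $V_z^{-1}$ exists and is bounded.

Put $\xi_s=V_z^{-1}(x_j,s)$, with $z=x_{\partial R\setminus\{i\}}$. Then $K_R^\theta\xi_s=\mathbf 1\{x_i=s\}$. Define

$$
T^\theta F=\sum_s\xi_s\cdot(K_R^\theta F)\big|_{x_i=s}.
$$

The second factor does not involve $x_R$, so $K_R^\theta T^\theta F=K_R^\theta F$. The rest of (a), and (b), follow from the formula.

In case (c), we have $(K_R^\theta F)|_{x_i=s}=\sum_yV_z(s,y)F|_{x_i=s,\,x_j=y}$. This gives the first assertion, and $V_z^{-1}V_z=I$ gives the second. ∎

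Given a reading of $i$ with source $A$ and body $R$, apply these operators to $\mathbf 1\{x_i=s\}$, from the last link to the first. This produces functions $a_s(x_A)$, bounded by $C$, such that $\sum_sa_s=1$ and

$$
(a_s-\mathbf 1\{x_i=s\})\,F\ \text{ is $\theta$-centered on $R$ whenever $F$ does not involve }x_R. \tag{2}
$$

Thus $a_s$ can replace the hidden indicator inside an expectation, although it depends on the unknown $\theta$. The next proposition compares two parameters by reading the same unit from one side with $\theta'$ and from another side with $\theta$.

**Proposition 3.** *Let $\theta,\theta'\in\Theta$ and $c=c(o)$. Let $E$ be expectation under $P_{\theta,\nu}$, for any $\nu$. Let $E'$ be a linear functional on functions of $x_{\bar c}$, not necessarily positive. Suppose that*

*(i) $|E'F-EF|\le\delta\|F\|$ for every function $F$ of the visible units of $c$;*

*(ii) $|E'F|\le\delta\|F\|$ for every $F$ that is $\theta'$-centered on $c$.*

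*Then $\|\theta_o-\theta'_o\|\le C\delta$. In particular, for all $\nu$ and $\nu'$,*

$$
\|\theta_o-\theta'_o\|\le C\,\|p_{\theta,\nu}-p_{\theta',\nu'}\|_1. \tag{3}
$$

*Proof.* We may assume that $\delta$ is smaller than a suitable constant. Let $U_t$ be the set of units of level at most $t$ within distance $k-t\rho$ of $o$. We prove by induction on $t$ that

$$
|E'F-EF|\le C\delta\|F\|\quad\text{for all functions $F$ of }x_{U_t}. \tag{4}
$$

For $t=0$ this is (i). Assume it holds for $t-1$.

*Step 1: the anchor matrices are close.* Let $i\in U_t$ have level $t$ and anchor $(R_0,j,i)$. Let $V_z$ and $V'_z$ be the anchor matrices under $\theta$ and $\theta'$. Let $a'_s$ be the functions of reading 1 computed with $\theta'$, and let $b_r$ be those of reading 2 computed with $\theta$.

Fix $z$, write $\mathbf 1_z$ for its indicator, and consider

$$
F=a'_s\,b_r\,\mathbf 1_z\,\big(\mathbf 1\{x_j=y\}-V'_z(s,y)\big).
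$$

By (D2), the factors after $a'_s$ do not involve $R_1$. By (2), replacing $a'_s$ with $\mathbf 1\{x_i=s\}$ therefore changes $F$ by a $\theta'$-centered function. The resulting function is $\theta'$-centered on $R_0$, because $b_r$ does not involve $R_0$. Hence $E'F=O(\delta)$ by (ii). By (D1), $F$ is a function of $x_{U_{t-1}}$, so the induction hypothesis gives $EF=O(\delta)$.

We now compute $EF$ directly. The factors other than $b_r$ do not involve $R_2$, so (2) lets us replace $b_r$ with $\mathbf 1\{x_i=r\}$. Since $a'_s$ does not involve $R_0$, applying $K_{R_0}^\theta$ gives

$$
\big(V_z(r,y)-V'_z(s,y)\big)\,\pi(s,r)=O(\delta),\qquad
\pi(s,r)=E\big[a'_s\mathbf 1_z\mathbf 1\{x_i=r\}\big].
$$

The sum $\sum_s\pi(s,r)$ is the probability of one configuration of boundedly many units of $c$. It is therefore at least $1/C$, whatever $\nu$ is. For each $r$ there is thus a state $\sigma(r)$ with

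$$
V_z(r,y)-V'_z(\sigma(r),y)=O(\delta)\quad\text{for all }y.
$$

All entries of both matrices are at least $1/C$. By (D3), $\ln\big(V_z(r,1)/V_z(r,2)\big)$ equals $w_{ij}(r,1)-w_{ij}(r,2)$ plus a term independent of $r$. It therefore increases in steps of at least $\gamma$, and the same holds for $V'_z$. For small $\delta$, the map $\sigma$ must be strictly increasing, so it is the identity. We conclude that $V_z-V'_z=O(\delta)$.

*Step 2: elimination of level $t$.* Let $F$ be a function of $x_{U_t}$ with $\|F\|\le1$. Apply the anchor operators of all level-$t$ units of $U_t$ in a fixed order. Call the result $F_\theta$ or $F_{\theta'}$, according to the parameter used.

Anchor inputs have lower level, so both results are functions of $x_{U_{t-1}}$. By (D3), Proposition 2(c) applies at each step. Step 1 then gives $\|F_\theta-F_{\theta'}\|=O(\delta)$. Using (ii) and the induction hypothesis,

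$$
E'F=E'F_{\theta'}+O(\delta)=EF_{\theta'}+O(\delta)=EF_\theta+O(\delta)=EF+O(\delta).
$$

This proves (4).

*Step 3: the parameters at $o$.* The set $U_L$ consists of $o$ and all its neighbors. For a configuration $z$ of the neighbors, the function

$$
\mathbf 1_z\big(\mathbf 1\{x_o=y\}-P_{\theta'}(x_o=y\mid z)\big)
$$

is $\theta'$-centered. By (ii) and (4), its expectation under $E$ is $O(\delta)$. Since $E\mathbf 1_z\ge1/C$, the conditional laws of $x_o$ under $\theta$ and $\theta'$ differ by $O(\delta)$. So do their logarithms, and the normalized tables $\theta_o$ are a linear function of these logarithms.

Finally, (3) is the case in which $E'$ is expectation under $P_{\theta',\nu'}$. ∎

The model is therefore identifiable on all of $\Theta$. The constant in (3) does not depend on the boundary laws, which is why long-range correlations do no harm.

### 2.2 Accuracy of the Estimates

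Assume that the true parameter lies in $\Theta(2\gamma,\lambda/2)$, so that it is interior to $\Theta$ with a fixed margin.

**The profile CL estimate $\tilde\theta$.** Assign each edge to one of its endpoints. For each unit $o$, maximize (1) for the block $c(o)$ over $\Theta$, and keep $\alpha_o$ and the edge tables assigned to $o$. The assembled parameter $\tilde\theta$ lies in $\Theta$, because $\Theta$ is a product over units and edges.

It is enough to search a grid of mesh $1/(CM)$ for the parameters, and laws $\nu$ whose values are multiples of $1/M$. This takes $CM^C$ operations per block.

**The corrected estimate $\hat\theta$.** We add one Newton step, in the manner of classical one-step estimators [24]. Fix $o$, and let $c^+$ be the ball of radius $2k$ around it.

Starting from a function of $x_{\bar c}$, apply the anchor operators level by level, from $L$ down to $1$. This defines an operator $\mathcal T^\theta$ whose values are functions of the visible units of $c^+$. By Proposition 2, it fixes visible functions, and $F-\mathcal T^\theta F$ is $\theta$-centered on $c^+$. Define the vector

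$$
g_\theta=\big(\mathcal T^\theta(\chi-K_c^\theta\chi)\big)_\chi ,
$$

where $\chi$ runs over the indicators of the configurations of $\bar c$. This vector is observable, is $\theta$-centered on $c^+$, and depends smoothly on boundedly many parameters.

Apply Proposition 3 with $E'F=E_\theta\mathcal T^{\theta'}F$. Condition (i) holds with no error. If $F$ is $\theta'$-centered on $c$, it is a combination of the functions $\chi-K_c^{\theta'}\chi$ with coefficients at most $\|F\|$. Hence (ii) holds with $\delta=\|E_\theta g_{\theta'}\|_1$.

Taking $\theta'=\theta+th$ and letting $t\to0$ gives, in Euclidean norms,

$$
\|h_o\|\le C_0\|\Gamma h\|\quad\text{for all }h,\qquad\Gamma=E_\theta\big[\partial_\theta g_\theta\big], \tag{5}
$$

with $C_0=O(1)$. Consequently, for each coordinate vector $e$ of $\theta_o$, there is a vector $\zeta$ with $\|\zeta\|\le C_0$ and $\Gamma^{\mathsf T}\zeta=e$.

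Split the data into two halves. From the first half, compute $\tilde\theta$ and the sample mean $\tilde\Gamma$ of $\partial_\theta g_\theta$ at $\tilde\theta$. For each coordinate $e$ assigned to $o$, choose $\tilde\zeta_e$ to minimize $\|\tilde\Gamma^{\mathsf T}\zeta-e\|$ over $\|\zeta\|\le C_0$, up to an error $1/M$. With $\langle\cdot\rangle$ denoting the mean over the second half, put

$$
\hat\theta_e=\tilde\theta_e-\tilde\zeta_e^{\mathsf T}\langle g_{\tilde\theta}\rangle .
$$

**Theorem 1.** *Let $G$ be $(L,\rho)$-decodable, $\theta\in\Theta(2\gamma,\lambda/2)$ and $M\ge2$. Both estimates can be computed in $CnM^C$ arithmetic operations, and*

$$
\Pr\big(\|\tilde\theta-\theta\|_\infty>\varepsilon\big)\le Cn\,e^{-M\varepsilon^2/C}, \tag{6}
$$

$$
\mathbb E\,\mathrm{KL}(P_\theta\,\|\,P_{\hat\theta})\le\frac{Cn}{M}. \tag{7}
$$

*The divergence in (7) is between the joint laws of the visible and hidden units.*

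*Proof.* Fix a block $c=c(o)$. For the analysis, complete every sample with its hidden values. Let $J$ be the empirical law of $x_{\bar c}$, and let $\hat\nu$ be its marginal on $\partial c$. Put $X=M\,\mathrm{KL}(J\|P_{\theta,\hat\nu})$.

Condition on the boundary values of all samples. The $m_z$ samples with boundary $z$ are then independent draws from $P_\theta(\cdot\mid z)$, whose atoms are at least $1/C$. Let $J_z$ be their empirical law. Bounding KL by the $\chi^2$ divergence gives

$$
X\le C\sum_zm_z\,\|J_z-P_\theta(\cdot\mid z)\|_\infty^2 .
$$

The sum has boundedly many terms, so Hoeffding's inequality yields

$$
\Pr(X>t)\le Ce^{-t/C}. \tag{8}
$$

Let $(\theta',\nu')$ be the pair selected for this block, and let $Q_c$ be the visible marginal of $J$. The search includes $\hat\nu$ and a parameter within $O(1/M)$ of $\theta$. Hence, by the data processing inequality,

$$
\mathrm{KL}(Q_c\|p_{\theta',\nu'})\le\mathrm{KL}(Q_c\|p_{\theta,\hat\nu})+C/M\le(X+C)/M .
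$$

Pinsker's inequality and (3) give $\|\theta'_o-\theta_o\|^2\le C(X+1)/M$. Together with (8) and a union bound, this proves (6). It also shows that every coordinate of $\tilde\theta$ has mean squared error at most $C/M$.

We turn to (7). Let $\eta_o$ be the sum of three quantities: $M^{-1/2}$, the error of $\tilde\theta$ in the parameters that enter the vector $g$ of $o$, and the errors of the two half-sample empirical laws on $c^+\cap\Omega$. Then $\mathbb E\eta_o^2\le C/M$ and $\tilde\Gamma=\Gamma+O(\eta_o)$. By (5) and the choice of $\tilde\zeta_e$, we have $\Gamma^{\mathsf T}\tilde\zeta_e=e+O(\eta_o)$. Moreover,

$$
\langle g_{\tilde\theta}\rangle=\langle g_\theta\rangle+\Gamma(\tilde\theta-\theta)+O(\eta_o^2).
$$

This follows from Taylor's formula when $\eta_o$ is small, and from boundedness otherwise. Therefore

$$
\hat\theta_e-\theta_e=-\tilde\zeta_e^{\mathsf T}\langle g_\theta\rangle+O(\eta_o^2). \tag{9}
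$$

Let $\Delta(x)$ be the exponent of $P_{\hat\theta}$ minus that of $P_\theta$. It is linear in $\hat\theta-\theta$. By (9), $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ collects the linear terms and $\|\Delta_2\|\le C\sum_o\eta_o^2$. With $x$ an independent draw from $P_\theta$,

$$
\mathrm{KL}(P_\theta\|P_{\hat\theta})=\ln E_xe^{\Delta}-E_x\Delta\le\ln E_xe^{\Delta_1}-E_x\Delta_1+2\|\Delta_2\|. \tag{10}
$$

Fix $x$ and the first half of the data. Then $\Delta_1(x)=\sum_o\langle f_o\rangle$, where $f_o$ is a function on $c^+(o)$ that is bounded by $C$ and centered on that set. In particular, $\mathbb E\Delta_1(x)=0$.

Color the units with $O(1)$ colors so that the sets $c^+(o)$ of each color are disjoint and nonadjacent. Given the variables outside the sets of one color, the terms of that color are independent and have mean zero. Hoeffding's lemma within each color, and Hölder's inequality across colors, give $\mathbb Ee^{\Delta_1(x)}\le e^{Cn/M}$.

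Taking expectations in (10) and applying Jensen's inequality proves (7). ∎

The sample size $\varepsilon^{-2}\log n$ in (6) is already needed to estimate the biases of $n$ independent bits. The bound (7) passes to the visible law. It has the same order as the classical asymptotic error of ML, which is the number of parameters divided by $2M$.

## 3 Application to Deep Boltzmann Machines

Consider layers $H_0=\Omega,H_1,\dots,H_L$, with edges only within a layer or between consecutive layers. A *private child* of $i\in H_\ell$ is a unit of $H_{\ell-1}$ whose only neighbor in $H_\ell$ is $i$.

**Proposition 4.** *Suppose that:*

- *every hidden unit has degree at least three;*
- *every hidden unit has a private child, except possibly units of $H_L$ with no neighbor in $H_L$;*
- *there is no cycle of length at most $16L+1$.*

*Then the graph is $(L+D^2,\,8L)$-decodable.*

*Proof.* Call a hidden unit *free* if it has no private child. For every other hidden unit $i$, fix a private child $a(i)$. Balls of radius $8L$ are trees.

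For a hidden unit $i$ and a neighbor $u$, we construct a reading $\mathrm{Read}(i,u)$ from visible units, whose source and body lie in the branch through $u$. Put $j=u$ if $u$ is not free. Otherwise let $j$ be a neighbor of $u$ other than $i$. Let $R$ consist of $j$ and its free neighbors other than $i$. Then $(R,j,i)$ is a link, and none of its inputs is free.

For a hidden input $v$, let $v^-$ be its neighbor in the direction of $i$. We read $v$ recursively:

- If $a(v)\ne v^-$, make the *down call* $\mathrm{Read}(v,a(v))$.
- If $a(v)=v^-$, make the *up call* $\mathrm{Read}(v,u')$, for any neighbor $u'\ne v^-$.

In a down call the link has $R=\{a(v)\}$, and all its inputs lie in layers below $v$. The unit $a(v)$ is a private child of $v$ alone, and $v$ is not a child of $a(v)$. Hence a down call makes only down calls, to lower layers.

An up call from $i$ to $v$ goes to a strictly higher layer. Indeed, $v^-=a(v)$ is not free, so $v^-$ is $i$ or $j$. If $v^-=i$, the claim is immediate. If $v^-=j$, then $v$ is the only upper neighbor of $j$. Thus $u$ is not free, $j$ is adjacent to $i$, and $i$ lies no higher than $j$.

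Every chain of calls therefore has length at most $2L$. Each call extends at most four steps further from $i$, so the construction stays in its branch within radius $8L$.

Give each non-free unit its layer as its level, and each non-free hidden unit $i$ the anchor $R_0=\{a(i)\}$. Give the free units levels in $\{L+1,\dots,L+D^2\}$, so that free units with a common neighbor have different levels. For a free unit $i$, choose a neighbor $j$, and let $R_0$ consist of $j$ and its free neighbors of higher level than $i$. These anchors satisfy (D1) and (D3).

For the other two readings, use $\mathrm{Read}(i,u)$ with two further neighbors $u$. The three readings lie in different branches, which gives (D2). ∎

Theorem 1 thus applies to these machines at any fixed depth, with weights of either sign. For RBMs, no private children are required.

A unit may also stand for a group of $m$ binary neurons, with $q=2^m$ and $w_{ij}(s,y)=s^{\mathsf T}W_{ij}y$ for $s,y\in\{\pm1\}^m$. Adjacent groups are then fully connected, and no individual neuron needs a private child. The conditions defining $\Theta$ hold, after renaming states, for almost every choice of the $W_{ij}$. Indeed, $\det(e^{s^{\mathsf T}Wy})$ is analytic in $W$ and nonzero at $W=I$, and for $y\ne y'$ the numbers $s^{\mathsf T}W(y-y')$ are generically distinct.

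On tree-like graphs, some assumption in the spirit of private children is necessary for this method.

**Proposition 5.** *Let $c$ be a ball of any radius such that $\bar c$ induces a tree. Suppose that every unit of $c$ has at least two hidden neighbors and that all edge matrices are invertible. If $Q$ is the true visible law, then every parameter near the true one maximizes $\mathcal L_c$.*

*Proof.* Root the tree at the center $o$. Every unit of $c$ has a hidden child in this tree. Choose one and call it the *successor* of that unit. Let $S_u$ consist of $u$ and those of its descendants that are not successors.

Define a matrix $Z_u$ with rows indexed by $x_{S_u}$ and columns indexed by the values of the leaves of the subtree at $u$. Its entry is the total weight of the subtree configurations that agree with both. For a leaf, take $Z_u$ to be the identity.

For any other $u$, the matrix $Z_u$ is obtained from the tensor product of its children's matrices in two steps. First apply the edge matrix to the row index of the successor. Then multiply by a positive diagonal matrix containing the bias of $u$ and the weights of the edges to its other children. By induction, $Z_o$ is invertible.

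All visible units of $\bar c$ belong to $S_o$. Hence the linear map $\nu\mapsto p_{\theta,\nu}$ on signed measures is onto. It has a right inverse that is continuous in the parameter near $\theta$.

The true $\nu$ is strictly positive. For $\theta'$ near $\theta$, the equation $p_{\theta',\nu'}=p_{\theta,\nu}$ therefore has a positive solution $\nu'$, which necessarily has total mass one. ∎

### 3.1 Lattice Machines and a Single Sample

A *stack* has units $(p,\ell)$, with $p\in\mathbb Z^d$ and $0\le\ell\le L$. Only layer $0$ is visible. Vertical edges join $(p,\ell)$ to $(p,\ell+1)$. Within each hidden layer, $p$ is joined to $p+v$ for all $v$ in a finite, nonempty, symmetric set $\mathcal N\subset\mathbb Z^d\setminus\{0\}$. The visible layer has such edges for a subset of $\mathcal N$, possibly empty.

The case $L=1$ includes the hidden Ising and Potts models of image analysis, with an unknown noise matrix and one observation per site.

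**Proposition 6.** *Every stack is $(L,\rho)$-decodable, with $\rho$ depending only on $L$ and $\mathcal N$. The same holds on every sufficiently large torus.*

*Proof.* Take the layers as levels. Choose a linear function $\varphi$ with a unique maximizer $v_*$ on $\mathcal N$, scaled so that $\varphi(v_*)=1$.

By translation, it suffices to treat $i=(0,t+1)$. Its anchor is $R_0=\{(0,t)\}$, whose inputs satisfy $|\varphi|\le1$. Construct reading 1 recursively from $i$, stopping at layers $\ell\le t$. For a required unit $(p,\ell)$ with $\ell>t$, use the link with

$$
R=\{(p,\ell-1)\}\ \text{ if }\varphi(p)+\ell-t<0,\qquad R=\{(p-v_*,\ell)\}\ \text{ otherwise}.
$$

For a link of the second kind, $\varphi$ is smaller at every input than at the target, by at least a fixed positive amount. For a link of the first kind, every input lies in a lower layer and again satisfies $\varphi(p)+\ell-t<0$. The recursion therefore ends after boundedly many steps.

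Every source unit has $\varphi<0$. Every body unit in a layer $\ell\le t$ comes from a link of the first kind and so has $\varphi<-1$.

Construct reading 2 in the same way with $-\varphi$ and $-v_*$. Its source has $\varphi>0$, and its body units in layers $\ell\le t$ have $\varphi>1$. All sources lie in layers $\ell\le t$, and the anchor body has $\varphi=0$, so (D2) follows. The construction is local, so it also applies on large tori. ∎

Now let the parameters be translation invariant. Suppose that one configuration of the visible layer is observed on a cube of $N$ sites, together with a margin of constant width.

For each block $c((0,\ell))$, let $Q$ in (1) be the empirical law of its $N$ translates. This defines $\tilde\theta$. Concatenate the vectors $g_\theta$ of the units $(0,\ell)$, and let $\langle\cdot\rangle$ now denote the average over translates. Put

$$
\tilde\Gamma=\langle\partial_\theta g_{\tilde\theta}\rangle,\qquad\hat\theta=\tilde\theta-\tilde\Gamma^{+}\langle g_{\tilde\theta}\rangle ,
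$$

where $+$ denotes the pseudoinverse.

**Theorem 2.** *Let $\theta\in\Theta(2\gamma,\lambda/2)$ be a translation-invariant parameter of a stack. Under every Gibbs measure for $\theta$,*

$$
\Pr\big(\|\tilde\theta-\theta\|>\varepsilon\big)\le Ce^{-N\varepsilon^2/C}.
$$

*If the Gibbs measure is stationary and ergodic, then $\sqrt N(\hat\theta-\theta)$ converges to a centered Gaussian law with covariance $\Gamma^+\Sigma(\Gamma^+)^{\mathsf T}$. Here $\Gamma=E[\partial_\theta g_\theta]$ and $\Sigma=\sum_pE[g_\theta\,(g_\theta\circ\tau_p)^{\mathsf T}]$, where $\tau_p$ is the shift by $p$. Only finitely many terms of this sum are nonzero.*

*Proof.* Divide the translates of a block into $O(1)$ classes, each consisting of disjoint, nonadjacent blocks. Given all variables outside the blocks of one class, these blocks are independent, with laws $P_\theta(\cdot\mid x_{\partial c})$. Hence (8) holds for each class.

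By joint convexity of KL, the variable $X$ for the pooled empirical law is at most the sum of the variables for the classes. The proof of (6) now gives the first assertion.

For the second assertion, (5) shows that $\Gamma$ is injective, and the ergodic theorem gives $\tilde\Gamma\to\Gamma$ in probability. Taylor's formula and the first assertion yield

$$
\sqrt N(\hat\theta-\theta)=-\Gamma^+\sqrt N\langle g_\theta\rangle+o_P(1).
$$

It remains to prove a central limit theorem for $\sqrt N\langle g_\theta\rangle$. We use the argument for conditionally centered fields [25, 26].

Let $f_p$ be the translates of a linear combination of the components of $g_\theta$. Each $f_p$ is bounded, and is a function on, and centered on, a translate $B_p$ of a fixed finite set. In particular, distant terms are orthogonal. Put $S=N^{-1/2}\sum_pf_p$, and let $S_p$ be the part of this sum over those $p'$ for which $B_{p'}$ meets $B_p$.

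Centering gives $E[f_pe^{\mathrm it(S-S_p)}]=0$. Since $S_p=O(N^{-1/2})$,

$$
E[Se^{\mathrm itS}]=\mathrm it\,E\Big[e^{\mathrm itS}\,N^{-1/2}\sum_pf_pS_p\Big]+O(t^2N^{-1/2}).
$$

By the ergodic theorem, $N^{-1/2}\sum_pf_pS_p$ converges in $L^1$ to $\sigma^2=\sum_pE[f_0f_p]$. The characteristic function $\psi_N$ of $S$ thus satisfies $\psi_N'(t)=-\sigma^2t\,\psi_N(t)+o(1)$, uniformly on bounded intervals. Hence $\psi_N(t)\to e^{-\sigma^2t^2/2}$. ∎

Theorem 2 includes critical points and parameters at which several phases coexist.

## 4 Conclusion

Treating the law of the boundary as a nuisance parameter extends composite likelihood to models whose hidden units interact. On decodable graphs, blocks of constant size determine every parameter at any temperature. One Newton step then gives the order of accuracy of ML, and it gives asymptotic normality from a single lattice sample.

The results have limits. The graph must be known and of bounded degree, so fully connected layers of growing width are not covered. The constants, including the exponent in the running time, grow rapidly with the depth and the degree. We match the order of the error of ML, but not its exact asymptotic variance. For the architectures of Proposition 5, a different method is needed.
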